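# DISCRETIZED LEARNING AUTOMATA WITHOUT ESTIMATORS: THE MEMORY THRESHOLD FOR ASYMPTOTICALLY OPTIMAL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The fastest known learning automata keep running estimates of the reward probabilities alongside the action probability vector. We ask whether such estimates are needed, and how much memory optimal learning requires. Environments are stationary, with a fixed number r of actions, finitely many responses and a unique best action. Performance guarantees are asymptotic, with the environment held fixed.

We show that any algorithm whose expected number of mistakes is logarithmic can be replaced by a discretized automaton whose only state is its probability vector, with no loss in the leading constant. The automaton has no clock. With high probability it occupies at most m(T) states during T iterations, where m(T)/ln T may tend to infinity as slowly as desired.

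For binary responses this attains the Lai–Robbins bound with log₂ ln T + ω(1) bits of memory. The threshold is exact: any clock-free automaton with O(ln T) states makes a polynomial number of mistakes in some environment. Similarly, on the equally spaced grid of mesh 1/N, automata without estimates can achieve error δ and the optimal mean convergence time, as δ → 0, if and only if N^(r−1)/ln(1/δ) → ∞. Finally, no two-action reward-inaction scheme with time-invariant, order-preserving updates has logarithmically many mistakes in every environment.

## I. INTRODUCTION

### I.1 Learning Automata and Their Memory

At each instant $t=0,1,\dots$ a learner plays one of the actions $\alpha_1,\dots,\alpha_r$, where $r\ge2$, and receives a response from a finite set. Given the action, the response is independent of the past and has a fixed, unknown law. One action, $\alpha_b$, is the best. A play of any other action is a *mistake*.

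In a *P-environment* the response is a reward or a penalty, and $\alpha_i$ is rewarded with probability $d_i$. We always assume that $\mathbf D=(d_1,\dots,d_r)$ lies in $(0,1)^r$ and has a unique largest component $d_b$.

**Definition I.1** An *automaton* has a countable set of states and a fixed initial state. Each state carries a probability vector $\mathbf P=(p_1,\dots,p_r)$, from which the action is drawn. The next state is a possibly random function of the present state, the action and the response. This rule does not depend on $t$, so any clock must be part of the state.

**Definition I.2** An automaton is:

- *estimator-free* if distinct states carry distinct vectors, so that $\mathbf P(t)$ is its whole state;
- *linear with mesh* $1/N$ if all its action probabilities are multiples of $1/N$;
- *absorbing* if it never leaves a unit vector $\mathbf e_i$;
- *moderate* if no action probability falls by more than $\mu=1/(rn)$ in one iteration.

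Moderation was introduced by Lanctôt and Oommen [11]. Throughout, $n$ is an arbitrary fixed positive integer.

Being estimator-free is a weak restriction by itself, since an entire history can be hidden in the digits of a real number. We therefore also count states.

**Definition I.3** An automaton *occupies $m$ states up to time $T$* if there is a set of at most $m$ states, independent of the environment, which in every environment contains its first $T$ states with probability at least $1-1/T$.

### I.2 Definitions of Learning Criteria

Let $Z_i(T)$ be the number of plays of $\alpha_i$ in the first $T$ iterations. Let $M_{\mathbf D}(T)=\sum_{j\ne b}\mathbf E Z_j(T)$ be the expected number of mistakes. We write $\mathrm{kl}(x,y)$ for the relative entropy between Bernoulli laws with means $x$ and $y$.

An automaton is *optimal* in an environment if $p_b(t)\to1$ with probability one. A learner is *uniformly good* if $M_{\mathbf D}(T)=o(T^a)$ for every $a>0$ and every P-environment. Lai and Robbins [10] proved that a uniformly good learner has $\liminf \mathbf EZ_j(T)/\ln T\ge1/\mathrm{kl}(d_j,d_b)$ for $j\ne b$. The deterministic KL-UCB algorithm [6] satisfies

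$$\limsup_{T\to\infty}\frac{\mathbf EZ_j(T)}{\ln T}\le\frac1{\mathrm{kl}(d_j,d_b)}\qquad(j\ne b).\tag{1.1}$$

For an absorbing automaton, the *error* is the probability of not being absorbed at $\mathbf e_b$. The *convergence time* is the number of iterations before absorption. Define

$$\frac1{C^*(\mathbf D)}=\max_{\mathbf x}\ \inf_{\mathbf D'}\ \sum_i x_i\,\mathrm{kl}(d_i,d_i'),$$

where $\mathbf x$ ranges over probability vectors and $\mathbf D'$ over P-environments with a different best action. The deterministic Track-and-Stop procedure [7] names a wrong action with probability at most $\delta$. Its expected number of plays is at most

$$(C^*(\mathbf D)+o(1))\ln(1/\delta)\qquad(\delta\to0).\tag{1.2}$$

### I.3 Contributions

Theorems 4.1 and 4.2 give a general method of discretization which removes the estimates and preserves leading constants, including those in (1.1) and (1.2). For P-environments, Theorems 5.2 and 5.3 show that it does so at the exact thresholds of memory and resolution. In order of growth, optimal speed needs no more memory than accuracy alone. Theorem 5.4 shows that two-action reward-inaction schemes of the classical, order-preserving form cannot do the same at any resolution.

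## II. ESTIMATES AND FINITE MEMORY

### II.1 Existing Schemes

Discretized automata originate with Thathachar and Oommen [16], and estimator algorithms with Thathachar and Sastry [17]. The two approaches were combined in [11]. The convergence proofs for the pursuit members of this family were later repaired [13, 19]. Although the probability vector in [11] takes finitely many values, the estimates rest on unbounded counters.

Denisov and Walton [5] studied SAMBA, a time-invariant rule whose state is the probability vector. Its mistakes are logarithmic if its learning rate is tuned to the environment. Without tuning, their bound has an extra factor which tends to infinity arbitrarily slowly, and they ask whether this factor can be removed. For the softmax gradient rule with a constant step, the need for tuning is shown in [1]. If the rule may consult a clock, logarithmic bounds are known [20].

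Liau, Price, Song and Yang [12] obtained logarithmic regret with a constant number of machine words, though without the constant in (1.1). Table 1 compares these results with ours.

**Table 1. Guarantees That Need No Knowledge of the Environment (r fixed)**

| Scheme | Memory | Bound on expected mistakes |
|---|---|---|
| KL-UCB [6] | O(ln T) bits | Lai–Robbins constant |
| Constant-space UCB [12] | O(ln T) bits | O(ln T), larger constant |
| TS-Prod [20] | real vector and a clock | O(ln T), larger constant |
| SAMBA [5] | real vector | ln T times an unbounded factor |
| This paper | discretized vector, log₂ ln T + ω(1) bits | Lai–Robbins constant |

### II.2 Sources of the Method

The classical theory of finite memory concerns limiting accuracy, with a clock [3] or without one [4, 8]. See [2] for a survey. We borrow several devices from this literature:

- the counter of confidence, due to Tsetlin [18];
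- the alternation of testing and exploitation, as in [3];
- small tests which drive an outer counter, as in the finite-memory estimators described in [2];
- rare random events in place of large counters, as in [8, 14] and, implicitly, [5].

Lemma 5.1 is a standard type of perturbation bound [15], and its use here follows the spirit of Hellman and Cover [8].

## III. THE RATIONALE BEHIND THE CONSTRUCTION

Suppose that an algorithm makes about $c\ln H$ mistakes in $H$ plays. The action it plays most often is then wrong with probability about $1/H$, up to a logarithmic factor. Hence $k$ independent runs cost $ck\ln H$ mistakes, and agree on a wrong action with probability about $H^{-k}$. A single run of length $H^k$ offers the same exchange between cost and accuracy. The short runs, however, can be forgotten as soon as they have been counted.

**Definition III.1** A *trial of order $H$* is a procedure $A_H$ which makes at most $H$ plays and then gives a *verdict*: it either names an action or abstains. A sequence $\{A_H\}$ is *reliable* in an environment if, as $H\to\infty$,

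$$\Pr\{A_H\text{ names }\alpha_b\}\to1,\qquad \Pr\{A_H\text{ names another action}\}=O\!\left(\frac{\ln H}{H}\right).\tag{3.1}$$

Given weights $\mathbf w=(w_1,\dots,w_r)\ge0$, charge $w_i$ for each play of $\alpha_i$. Let $a_{\mathbf w}(H)$ be the expected cost of $A_H$, and put

$$c(\mathbf w)=\limsup_{H\to\infty}\frac{a_{\mathbf w}(H)}{\ln H}.$$

There are finitely many deterministic trials of order $H$. We regard a randomized trial as drawing one of them at the outset. A *stage* consists of the deterministic trial and the responses received so far, at a moment when another play is requested. The number of stages is bounded by a finite, nondecreasing function $S(H)$.

**Lemma 3.1** Given any learning algorithm, let $A_H$ run it for $H$ plays and name the action played more than $H/2$ times, abstaining if there is none. Then $\{A_H\}$ is reliable in every environment where the algorithm makes $O(\ln T)$ expected mistakes.

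**Proof:** A trial which does not name $\alpha_b$ has made at least $H/2$ mistakes. Markov's inequality gives (3.1). ∎

**Lemma 3.2** A walk starts at level 1. From level $k\ge1$ it moves up by one with probability $s_k$, and otherwise moves down by one. Let $v_k$ be the expected number of visits to level $k$.

(i) If the walk stops at level 0 and every $s_k<1$, then
$$(1-s_k)v_k\le\prod_{i<k}\frac{s_i}{1-s_i}.$$

(ii) If $s_i\ge s>1/2$ for all $i\ge k$, then $v_k\le1/(2s-1)$. This holds even if the walk restarts at 1 whenever it reaches 0.

**Proof:** In (i) there is at most one downward step from level 1. Also, the downward steps from $k+1$ are no more numerous than the upward steps from $k$. Thus $(1-s_1)v_1\le1$ and $(1-s_{k+1})v_{k+1}\le s_kv_k$, and induction applies.

In (ii), compare with the walk having constant upward probability $s$. Each visit to $k$ is the last with probability at least $s\,(1-(1-s)/s)=2s-1$. ∎

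## IV. THE LADDER AUTOMATA

Both automata below have deterministic updating rules whenever the trials are deterministic.

### IV.1 The Nonlinear Ladder

Choose nondecreasing integers $H_k\to\infty$ with $100\le H_k\le k+99$. Put

$$q_1=\min\{\mu/2,\ 1/100\},\qquad q_{k+1}=q_k\,\frac{(\ln H_k)^2}{H_k}.\tag{4.1}$$

Then $q_{k+1}\le q_k/4$, and so $q_k\le e^{-k}$ and $q_k\le1/H_k$.

A *ladder state* consists of a leader $\ell$, a level $k$, and a position. The position is one of Steps 1–3 below, or a stage of $A_{H_k}$. If that stage requests an action other than $\alpha_\ell$, this action is the *partner* of the state. In every other case the partner is $\alpha_{\ell+1}$, with indices taken cyclically.

A state with partner $\alpha_j$ carries the vector

$$(1-q)\,\mathbf e_\ell+q\,\mathbf e_j,\qquad q_k/2<q\le q_k,$$

where the finitely many positions at level $k$ receive distinct values of $q$. The vector therefore determines the state.

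We add finitely many *transit states*. They form a path from the uniform vector to $\mathbf e_1$ and a path from each $\mathbf e_\ell$ to $\mathbf e_{\ell+1}$. Each step is at most $\mu/2$ in every component, and the unit vectors themselves are omitted. A small perturbation makes the transit vectors distinct from each other and from the countably many ladder vectors. A path is followed regardless of the actions and responses.

```
ALGORITHM LADDER
Parameters
    l : the leader.        k : the level.
Method
    Follow the path from the uniform vector to e_1. Set l = 1, k = 1.
    Repeat (one round)
        Step 1: Play once. If the partner is drawn, the round is won;
                go to Step 5.
        Step 2: Play once. If the partner is drawn, the round is lost;
                go to Step 5.
        Step 3: Play until the partner is drawn.
        Step 4: Run a fresh trial of order H_k. Remain in each stage until
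                the requested action is drawn, and pass that response to
                the trial. The round is won if the trial names the leader,
                and lost otherwise.
        Step 5: If won, increase k by 1.
                If lost and k > 1, decrease k by 1.
                If lost and k = 1, follow the path to the next leader,
                which starts at level 1.
    EndRepeat
END ALGORITHM LADDER
```

Steps 1 and 2 give both outcomes positive probability at every level. Step 3 takes the place of a clock.

### IV.2 Proof of Convergence

**Theorem 4.1** Let $\{A_H\}$ be any sequence of trials, and let $m(T)/\ln T\to\infty$. If $H_k$ grows slowly enough, LADDER is estimator-free and moderate, and it occupies $m(T)$ states up to time $T$ for all large $T$. In every environment where $\{A_H\}$ is reliable, LADDER is optimal and satisfies

$$\limsup_{T\to\infty}\frac{\sum_iw_i\,\mathbf EZ_i(T)}{\ln T}\le c(\mathbf w)\qquad\text{for all }\mathbf w\ge0\text{ with }w_b=0.$$

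**Proof:** The automaton is estimator-free by construction. It is moderate because each ladder vector is within $\mu/2$ of its leader's unit vector and each transit step is at most $\mu/2$.

*Number of states.* Put $k=\lceil2\ln T\rceil$. To rise above level $k$, the automaton must draw a partner while at level $k$. Within $T$ iterations this has probability at most $Tq_k\le1/T$. The transit states and the first $k$ levels contain at most $rk(S(H_k)+3)+O(1)$ states. The numbers

$$g_k=\inf\{m(T)/\ln T:\ T\ge2,\ \lceil2\ln T\rceil\ge k\}$$

tend to infinity. Choose $H_k$ so that $r(S(H_k)+3)\le g_k/3$ for large $k$. The count is then at most $m(T)$ for large $T$.

*Wrong leaders.* Fix an environment in which the trials are reliable. Call a maximal sequence of rounds with the same leader a *reign*. For a given leader, let $s_k\in(0,1)$ be the probability of winning a round at level $k$. The mean length of such a round is at most

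$$2+2(H_k+1)/q_k\le4H_k/q_k.$$

If $\ell\ne b$, then $s_k\le q_k+\Pr\{A_{H_k}\text{ names }\alpha_\ell\}=O(\ln H_k/H_k)$. By Lemma 3.2(i) and (4.1), the mean length of a reign is at most

$$\sum_{k\ge1}\frac{4H_k}{q_1(1-s_k)}\prod_{i<k}\left(\frac{s_i}{1-s_i}\cdot\frac{H_i}{(\ln H_i)^2}\right).$$

The factors of the product tend to zero and $H_k\le k+99$. Hence the series converges.

*The correct leader.* If $\ell=b$, then $s_k\ge(1-2q_k)\Pr\{A_{H_k}\text{ names }\alpha_b\}\to1$. Consider the rounds of all the reigns of $b$ in succession. Their levels form an irreducible walk which restarts at 1 after a loss at level 1.

By Lemma 3.2(ii), $\limsup_kv_k\le1$. The walk is therefore transient, and every $v_k$ is finite. With probability one, some reign of $b$ lasts forever and its level tends to infinity. Thus $p_b(t)\to1$.

The expected number of reigns of $b$ is at most $1+v_1$. Each is preceded by at most $r-1$ other reigns and $r$ transit paths. By the strong Markov property, the total time spent outside the reigns of $b$ has finite mean.

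*Cost.* Consider a round at level $k$ with leader $b$. Steps 1–3 contain at most one mistake. In Step 4, a mistake which is not passed to the trial can occur only when the trial requests $\alpha_b$. The expected number of these is at most $H_kq_k/(1-q_k)\le2$. So the mean cost of the round is at most $a_{\mathbf w}(H_k)+O(1)$.

Let $K$ be the first level with $q_K\le1/T$. Then $K\to\infty$ and $K\le\lceil\ln T\rceil$. Under leader $b$, levels $K$ and higher contribute at most $Tq_K\le1$ expected mistakes by time $T$. If $c(\mathbf w)<\infty$, it follows that

$$\sum_iw_i\mathbf EZ_i(T)\le O(1)+\sum_{k<K}v_k\big(a_{\mathbf w}(H_k)+O(1)\big)\le(c(\mathbf w)+o(1))\sum_{k<K}\ln H_k.$$

Since $q_{K-1}>1/T$, (4.1) gives

$$\sum_{k<K}(\ln H_k-2\ln\ln H_k)=\ln(q_1/q_K)\le\ln T+\ln(K+99).$$

As $H_k\to\infty$, we obtain $\sum_{k<K}\ln H_k\le(1+o(1))\ln T$. This completes the proof. ∎

By Lemma 3.1, the theorem applies to an arbitrary algorithm, in every environment where its expected mistakes are logarithmic. This includes algorithms which exploit known relations among the actions.

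### IV.3 The Linear Ladder

We now turn to a finite, equally spaced grid with absorbing unit vectors. Convergence time charges for every play, so the long waits of LADDER must be avoided. Moderation also prevents a rapid change from one action to another. We therefore run many trials side by side and let them share the cost of travel.

We first describe a finite machine whose states have *target* vectors. Distinct grid vectors will be assigned in the proof. To *travel* to $\mathbf e_i$ is to move the target there in $2rn$ equal steps, ignoring the responses.

```
ALGORITHM LINEAR LADDER
Parameters
    H : the order of the trials, and the number of trials in a batch.
    K : the number of levels.
Method
    Start at the uniform vector. Set l = 1, k = 1.
    Repeat (one batch)
        Step 1: Start H fresh trials of order H.
        Step 2: Repeat the following sweep until all the trials have ended.
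                    For i = 1, ..., r: travel to e_i. While some trial
                    requests action i, play until action i is drawn and
                    pass its response to the first such trial.
        Step 3: Read the verdicts in order. Increase k by 1 if the verdict
                names the leader, and decrease it by 1 otherwise.
                    Whenever k = 0, pass to the next leader and set k = 1.
                    If k = K+1, travel to e_l and remain there forever.
    EndRepeat
END ALGORITHM LINEAR LADDER
```

**Theorem 4.2** Let $\{A_H\}$ be any sequence of trials. Let $N=N(\delta)$ be multiples of $r$ with $N^{r-1}/\ln(1/\delta)\to\infty$ as $\delta\to0$. For small $\delta$ there are estimator-free, moderate, absorbing automata of mesh $1/N$ with the following properties, in every environment where $\{A_H\}$ is reliable.

(i) The error is at most $\delta$ for all sufficiently small $\delta$.

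(ii) For every $\mathbf w\ge0$ with $c(\mathbf w)<\infty$, the expected cost before absorption is at most $(c(\mathbf w)+o(1))\ln(1/\delta)$.

**Proof:** Put $\Lambda=\ln(1/\delta)$. For $H\ge\max\{100,4rn\}$ take

$$K=\left\lceil\frac{\Lambda}{\ln\big(H/(\ln H)^2\big)}\right\rceil\le\Lambda+1.$$

*Placement on the grid.* The machine has at most $(\Lambda+2)S'(H)$ states, where $S'(H)$ does not depend on $\delta$.

At least $\lfloor N/(rH)\rfloor^{r-1}$ grid vectors lie within $1/H$, in every component, of any target $\mathbf x$. To see this, set aside a largest component of $\mathbf x$. Give every other component any grid value in $[x_i,x_i+1/(rH)]$, and give the remainder to the component set aside.

For each fixed $H$, the hypothesis on $N$ gives

$$\lfloor N/(rH)\rfloor^{r-1}\ge(\Lambda+2)S'(H)$$

for small $\delta$. Let $H=H(\delta)\to\infty$ so slowly that this still holds and $H^2=o(\Lambda)$.

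Assign the uniform vector to the initial state and the unit vectors to the final states. Then assign to each remaining state, in turn, an unused grid vector within $1/H$ of its target. The result is estimator-free and absorbing. No component changes by more than $\mu/2+2/H\le\mu$ in one iteration.

*Error.* The verdicts are independent and identically distributed. They name $\alpha_b$ with probability $s\to1$. So for small $\delta$, each reign of $b$ ends in absorption with probability at least $1/2$. The expected number of reigns of other leaders is then at most $2(r-1)$.

For a wrong leader the upward probability $s'$ is $O(\ln H/H)$. Eventually,

$$\frac{s'}{1-s'}\le\frac{(\ln H)^2}{2rH}.$$

By Lemma 3.2(i), such a reign reaches level $K+1$ with probability at most $(s'/(1-s'))^K\le\delta/(2r)$. This proves (i).

*Cost.* By Lemma 3.2, wrong leaders read $O(1)$ verdicts in expectation, and leader $b$ reads at most $K/(2s-1)$. The expected number of batches is therefore at most $(1+o(1))K/H+O(1)$.

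Each sweep advances every unfinished trial. So a batch has at most $H$ sweeps and $O(H)$ travel steps. It passes at most $H^2$ responses to trials, and each is preceded on average by at most $1/(H-1)$ unwanted draws. The mean cost of a batch is thus at most $Ha_{\mathbf w}(H)+O(H)$.

Whether a batch is started depends only on earlier batches. Since $a_{\mathbf w}(H)=O(H)$, the total expected cost is at most

$$(1+o(1))\,K\,\big(a_{\mathbf w}(H)+O(1)\big)+O(H^2).$$

Finally $K\ln H=(1+o(1))\Lambda$, which proves (ii). ∎

## V. LOWER BOUNDS AND DISCUSSION

### V.1 The Thresholds of Memory and Resolution

For $0<\Delta\le1/8$, define the P-environments

$$\mathbf D^\pm=\left(\tfrac12,\ \tfrac12\pm\Delta,\ \tfrac14,\dots,\tfrac14\right),\qquad\text{and put}\qquad\kappa=\frac{1+2\Delta}{1-2\Delta}\le e^{5\Delta}.$$

The best action is $\alpha_1$ in $\mathbf D^-$ and $\alpha_2$ in $\mathbf D^+$. Each transition probability of an automaton changes by a factor of at most $\kappa$ between these environments.

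**Lemma 5.1** Let two Markov chains have the same finite state space and initial state, with at most $m$ non-absorbing states. Suppose that corresponding transition probabilities are within a factor $\kappa$ of each other. Then their probabilities of reaching a given absorbing state are within a factor $\kappa^{2m}$.

**Proof:** Change the rows of the transition matrix one at a time. Consider the row of a non-absorbing state $x$. Starting from $x$, let $U$ be the probability of reaching the given state without returning to $x$. Let $V$ be the probability of neither reaching it nor returning.

The desired probability is $c_0+c_1U/(U+V)$, where $0/0$ is read as 0 and $c_0,c_1\ge0$ do not depend on this row. Both $U$ and $V$ are linear in the row, with nonnegative coefficients. Changing the row therefore changes the probability by a factor of at most $\kappa^2$. ∎

**Theorem 5.1** If an automaton, estimator-free or not, occupies $m$ states up to time $T\ge3$, then

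$$M_{\mathbf D^-}(T)+M_{\mathbf D^+}(T)\ \ge\ \frac{Te^{-10\Delta m}-3}{\ln T}.$$

**Proof:** Let $\Sigma$ be the set in Definition I.3, and put $\lambda=(\ln T)/T$. Let $\tau$ be an independent time with $\Pr\{\tau=t\}=\lambda(1-\lambda)^t$. Then $\Pr\{\tau\ge T\}\le1/T$.

Let $F$ be the event that the automaton stays in $\Sigma$ through time $\tau$ and plays $\alpha_1$ at time $\tau$. We have

$$\Pr\nolimits_{\mathbf D^-}\{F\}\ge1-2/T-\lambda M_{\mathbf D^-}(T),\qquad \Pr\nolimits_{\mathbf D^+}\{F\}\le1/T+\lambda M_{\mathbf D^+}(T).$$

Now $F$ is an absorption event for a chain on $\Sigma$ with two added absorbing states, representing $F$ and its complement. Lemma 5.1 gives $\Pr_{\mathbf D^+}\{F\}\ge\kappa^{-2m}\Pr_{\mathbf D^-}\{F\}$. Combining the three inequalities proves the theorem. ∎

**Theorem 5.2** For any function $m(T)$, the following are equivalent.

(a) $m(T)/\ln T\to\infty$.

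(b) Some uniformly good automaton occupies $m(T)$ states up to time $T$, for all large $T$.

(c) Some estimator-free, moderate automaton with a deterministic updating rule occupies $m(T)$ states up to time $T$, for all large $T$, and in every P-environment it is optimal and satisfies (1.1).

**Proof:** To obtain (c) from (a), apply Lemma 3.1 and Theorem 4.1 to KL-UCB. Clearly (c) implies (b).

Suppose that (a) fails, so that $m(T)\le C\ln T$ for infinitely many $T$. Given $a\in(0,1)$, choose $\Delta$ with $10C\Delta<1-a$. By Theorem 5.1, one of $\mathbf D^\pm$ has at least $T^a$ expected mistakes for infinitely many $T$. So (b) fails. ∎

**Theorem 5.3** Let $N=N(\delta)$ be multiples of $r$. The following are equivalent.

(a) $N^{r-1}/\ln(1/\delta)\to\infty$ as $\delta\to0$.

(b) There is a family of estimator-free, absorbing automata of mesh $1/N$ whose error, in each P-environment, is at most $\delta$ for all sufficiently small $\delta$.

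(c) There is a moderate family as in (b) whose mean convergence time satisfies the bound (1.2) in each P-environment.

Moreover, no family as in (b) has a leading constant smaller than $C^*(\mathbf D)$ in any P-environment.

**Proof:** Assume (a). Let $A_H$ run Track-and-Stop with error $1/H$, abstaining if it has not stopped after $H$ plays. By (1.2) and Markov's inequality, these trials are reliable and $c(1,\dots,1)\le C^*(\mathbf D)$. Theorem 4.2 gives (c), which implies (b).

Assume (b). There are at most $m=(N+1)^{r-1}$ states. Apply Lemma 5.1 to absorption at $\mathbf e_1$ in $\mathbf D^\pm$. For small $\delta$ it gives $\delta\ge(1-\delta)e^{-10\Delta m}$. Hence $\liminf m/\ln(1/\delta)\ge1/(10\Delta)$ for every $\Delta$, which yields (a).

The last assertion follows by the argument of [7]. Let $z_i$ be the expected number of plays of $\alpha_i$ before absorption in $\mathbf D$. We may assume these are finite. Fix $\mathbf D'$ with a different best action. The change-of-measure inequality [9, Lemma 1], applied to absorption at $\mathbf e_b$, gives

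$$\sum_iz_i\,\mathrm{kl}(d_i,d_i')\ge\mathrm{kl}(1-\delta,\delta)=(1+o(1))\ln(1/\delta).$$

Choose a subsequence along which $\sum_iz_i/\ln(1/\delta)$ tends to its lower limit and the proportions $z_i/\sum_jz_j$ converge. Passing to the limit and then taking the infimum over $\mathbf D'$ shows that the lower limit is at least $C^*(\mathbf D)$. ∎

### V.2 Order-Preserving Reward-Inaction Schemes

The results above show that a slow scheme cannot be explained merely by its lack of an estimate vector. We now identify an obstruction in the form of the classical updating rules.

Let $r=2$, and write $p$ for the probability of $\alpha_2$. An *order-preserving reward-inaction scheme* has a state set $\Gamma\subseteq[0,1]$ and an initial value $x_0\in\Gamma\cap(0,1)$. It has nondecreasing maps $f_1,f_2:\Gamma\to\Gamma$ with

$$f_1(p)\le p\le f_2(p).$$

A reward of $\alpha_i$ replaces $p$ by $f_i(p)$, and a penalty leaves $p$ unchanged. No continuity is assumed.

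The class contains the linear reward-inaction scheme and its discretized versions, on equally or unequally spaced grids. For sufficiently small learning rates it also contains two-action SAMBA and the softmax gradient rule without a baseline.

**Theorem 5.4** If a two-action order-preserving reward-inaction scheme is uniformly good, then $M_{\mathbf D}(T)/\ln T\to\infty$ in every P-environment. In particular, no such scheme makes $O(\ln T)$ expected mistakes in all P-environments.

**Proof:** By symmetry it suffices to treat $d_1>d_2$. Put $x_{k+1}=f_1(x_k)$ and $X(T)=\sum_{k<T}x_k$. Induction gives $p(t)\ge x_t$, and hence $M_{\mathbf D}(T)\ge X(T)$.

Suppose, for a contradiction, that $X(T)\le C\ln T$ for infinitely many $T$. From now on $T$ is a large member of this sequence. The supposition implies $x_k\to0$. Every $x_k$ is positive, since otherwise $\alpha_2$ would be abandoned with positive probability even when it is best.

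Fix $k_0$ with $\eta=x_{k_0}\le1/10$. Put $\theta=T^{-1/2}$. For large $T$ we have $x_{T-1}\le\theta<f_1(\eta)$. Let $\sigma=\kappa/(2-\kappa)$, and fix $\Delta$ so small that

$$(8+5C)\ln\sigma\le1/8.\tag{5.1}$$

We shall show that the scheme makes polynomially many mistakes in $\mathbf D^+$.

*A hitting probability.* In $\mathbf D^-$, let $u(p)$ be the probability, starting from $p$, of entering $[0,\theta]$ before $(\eta,1]$.

The function $u$ is nonincreasing. To see this, drive two copies of the scheme with a common uniform variable $\xi$ at each step. Apply $f_2$ when $\xi<pd_2$, and apply $f_1$ when $\xi>1-(1-p)d_1$. This coupling preserves order.

For $\theta<p\le\eta$, define the nonnegative numbers

$$u^+(p)=u(f_1(p))-u(p),\qquad u^-(p)=u(p)-u(f_2(p)).$$

Conditioning on the first step gives

$$\tfrac12(1-p)\,u^+(p)=(\tfrac12-\Delta)\,p\,u^-(p),\qquad\text{so that}\qquad u^+(p)\le\tfrac{10}9\,p\,u^-(p).\tag{5.2}$$

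Since $M_{\mathbf D^-}(T)=o(\theta T)$, the scheme enters $[0,\theta]$ before time $T$ with probability at least $1/2$. Consider the last instant $t$, up to this entrance, at which either $t=0$ or $p(t-1)>\eta$. From then on the path reaches $[0,\theta]$ without exceeding $\eta$.

At every instant with $t=0$ or $p(t-1)>\eta$ we have $p(t)\ge f_1(\eta)$. The expected number of these instants before $T$ is at most $1+M_{\mathbf D^-}(T)/\eta$. A union bound therefore gives

$$u(f_1(\eta))\ \ge\ \frac1{2\,(1+M_{\mathbf D^-}(T)/\eta)}\ \ge\ T^{-1/8}.\tag{5.3}$$

*Counting disjoint jumps.* To each state $p\in(\theta,\eta]$ with $u^-(p)\ge T^{-3}$, attach the interval

$$J(p)=[\,u(p)-u^-(p)/2,\ u(p)\,].$$

Suppose that $J(y_1),\dots,J(y_\nu)$ are disjoint and listed from left to right. Then $y_1>\dots>y_\nu$.

Fix $i<\nu$, and put $h(p)=u(p)-u(f_2(y_i))$. For $\theta<p\le y_i$, order preservation gives $u^-(p)\le h(p)$. By (5.2),

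$$h(f_1(p))\le(1+\tfrac{10}9p)\,h(p).$$

Iterate $f_1$ from $z_0=y_i$ until the first point $z_L\le y_{i+1}$. Such a point exists because $z_l\le x_l\to0$. We have $h(y_i)=u^-(y_i)$, while disjointness gives $h(z_L)\ge h(y_{i+1})\ge u^-(y_i)+u^-(y_{i+1})/2$. Since $z_0\le1/10$,

$$\ln\left(1+\frac{u^-(y_{i+1})}{2u^-(y_i)}\right)\le\frac19+\frac{10}9\sum_{l=1}^{L-1}z_l.\tag{5.4}$$

If $x_k<z_{l-1}\le x_{k-1}$, then $z_l\le x_k$. Thus each interval $[z_l,z_{l-1})$ contains some $x_k$. For $1\le l\le L-1$ these intervals lie in $(y_{i+1},y_i)$, so they are disjoint as both $i$ and $l$ vary. The corresponding $x_k$ exceed $\theta$, which forces $k<T$. Hence the sums of the $z_l$ in (5.4), taken over all $i$, total at most $X(T)$.

Add the inequalities (5.4), using $1+y/2\ge\sqrt{2y}$ on the left. The ratios telescope, and $u^-(y_\nu)/u^-(y_1)\ge T^{-3}$. We obtain

$$(\nu-1)\left(\tfrac12\ln2-\tfrac19\right)\le\tfrac32\ln T+\tfrac{10}9X(T).$$

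It follows that $\nu\le1+7\ln T+5X(T)\le(8+5C)\ln T$.

A family of closed intervals in $[0,1]$, of which at most $\nu$ are pairwise disjoint, can be met by $\nu$ points. For a finite family one chooses right endpoints greedily, and the general case follows by compactness. So there is a set $Q$ of at most $(8+5C)\ln T$ points which meets every $J(p)$.

*Changing the environment.* Define the convex function

$$\psi(v)=\int_0^v\sigma^{-|\{q\in Q:\ q>y\}|}\,dy.$$

By (5.1), its right derivative $\psi'$ lies between $T^{-1/8}$ and 1.

Suppose that $J(p)$ is defined, and abbreviate $u=u(p)$ and $u^\pm=u^\pm(p)$. Since $J(p)$ contains a point of $Q$, the slope of $\psi$ on $[u-u^-,\,u-u^-/2)$ is at most $\psi'(u)/\sigma$. Therefore

$$\psi(u)-\psi(u-u^-)\le\frac{1+1/\sigma}2\,u^-\psi'(u)=\frac{u^-\psi'(u)}\kappa.$$

By convexity and (5.2), the expected increment of $\psi(u(p))$ in $\mathbf D^+$ is at least

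$$\psi'(u)\left[\tfrac12(1-p)u^+-(\tfrac12+\Delta)\,p\,u^-/\kappa\right]=0.$$

At the other states of $(\theta,\eta]$, the expected increment is at least $-T^{-3}$.

Start from $f_1(\eta)$ in $\mathbf D^+$. Stop on leaving $(\theta,\eta]$ or after $T^2$ steps, whichever comes first. Let $\pi_1$ be the probability of stopping in $[0,\theta]$, and $\pi_2$ that of stopping in $(\theta,\eta]$. The function $\psi(u(p))$ is at most 1 and vanishes for $p>\eta$. Optional stopping and (5.3) give

$$\pi_1+\pi_2\ge T^{-1/4}-T^{-1}.$$

From a state in $[0,\theta]$, the next $\lfloor\sqrt T/2\rfloor$ plays are all of $\alpha_1$ with probability at least $1/2$. This is because $p$ cannot rise until $\alpha_2$ is played. Also, each iteration spent in $(\theta,\eta]$ is a mistake with probability at least $9/10$. The expected number of mistakes in $2T^2$ steps is consequently at least

$$\max\left\{\tfrac12\pi_1\lfloor\sqrt T/2\rfloor,\ \tfrac9{10}\pi_2T^2\right\}=\Omega(T^{1/4}).$$

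Finally, the scheme reaches $f_1(\eta)$ at time $k_0+1$ with a positive probability that does not depend on $T$. Hence $M_{\mathbf D^+}(2T^2+k_0+1)=\Omega(T^{1/4})$ along an infinite sequence. This contradicts uniform goodness. ∎

The question raised in [5] thus has a negative answer for two-action order-preserving reward-inaction rules, whatever state-dependent step sizes they use. For unrestricted time-invariant rules on the probability vector, Theorem 5.2 removes the extra factor and attains the best constant. LADDER is not, however, a gradient rule.

## VI. CONCLUSION

In P-environments, a separate estimate vector is not needed for asymptotically optimal learning. A discretized probability vector suffices, whether speed is measured by mistakes or by convergence time. Any superlogarithmic number of states permits the best leading constant, while a logarithmic number does not even permit the required accuracy in all environments.

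The results are asymptotic. The trials lengthen very slowly, the lower-order terms depend on the environment, and we claim no advantage over the algorithms of [11] at practical horizons. We have not determined how small these terms can be with a given number of states. We also leave open whether Theorem 5.4 extends to order-preserving schemes which respond to penalties.
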